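# A Short Proof of Optimal Regret for Lipschitz Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Lipschitz bandits whose rewards have only a bounded $(1+\epsilon)$-th moment. Lu, Wang, Hu and Zhang (2019) proved that adaptive discretization with a truncated mean has regret $\widetilde O(T^{(d_z\epsilon+1)/(d_z\epsilon+\epsilon+1)})$, where $d_z$ is the zooming dimension. We give a simpler, self-contained proof of their theorem, with the same algorithm, assumptions, constants and failure probability. Instead of tracking the arms that the algorithm activates, we count its visits to fixed sets. The first visits to a small set must all go to a single arm, so one comparison of two indices bounds their number. The required concentration follows from one pointwise inequality and Markov's inequality. The same counting argument covers their median-of-means algorithm. Finally, we prove their lower bound, with a better constant and without information theory, by running the learner on rewards that are all zero.

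## 1. Introduction

In a stochastic bandit problem, a learner chooses an arm $x_t$ in each of $T$ rounds and observes a random reward of that arm only. With infinitely many arms, learning requires some relation among their rewards. In Lipschitz bandits (Kleinberg et al., 2008; Bubeck et al., 2009), the arms form a metric space $(\mathcal X,\mathcal D)$. Each play of $x$ returns an independent reward $y$ from a distribution with mean $\mu(x)$, and
$$|\mu(u)-\mu(v)|\le \mathcal D(u,v)\qquad\text{for all }u,v\in\mathcal X .$$
Performance is measured by the regret
$$R(T)=\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=\mu(x_*)-\mu(x),$$
where $x_*$ maximizes $\mu$.

Lu et al. (2019) studied this problem for heavy-tailed rewards, assuming only that
$$\mathbb E\big[|y|^{1+\epsilon}\mid x\big]\le\nu\qquad\text{for all }x\in\mathcal X \tag{1}$$
for some $\epsilon\in(0,1]$ and $\nu>0$. Their main theorem (their Theorem 2) bounds the regret of an algorithm called ADTM. Its proof follows the standard analysis of the zooming algorithm and has four lemmas. These establish confidence intervals, bound the gap of every active arm at every time, count the active arms at each scale, and bound the regret of those arms.

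In this paper, we replace the last three lemmas by one short observation, and we prove the first without Bernstein's inequality. We also recover the two results that accompany the main theorem: the bound for their second algorithm ADMM, and the lower bound. Our proofs invoke no result from the bandit literature and no tail bound other than Markov's inequality.

## 2. Related Work

We describe the closest proofs and identify the ideas that we borrow.

### 2.1. Lipschitz Bandits

The zooming algorithm is due to Kleinberg et al. (2008). The simplest analyses of it that we know are theirs and the textbook version of Slivkins (2019, Chapter 4). Both show that gaps are always bounded by confidence radii, deduce that active arms are well separated, and multiply a packing bound by a bound on the plays of each arm. From this analysis we keep the union bound over activated arms, the comparison of indices, the dyadic scales, and the fact that a covered arm cannot be activated.

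Looking at the plays of an arm beyond a prescribed count goes back at least to the analysis of UCB1 (Auer et al., 2002). Bubeck et al. (2009) count visits to cells, but for a different algorithm, which has its cells built in. Our sets appear only in the analysis.

The form of the lower bound, including the use of a packing at a scale set by the target regret, comes from Slivkins (2014). His proof uses Kullback–Leibler (KL) divergence.

### 2.2. Learning with Heavy-tailed Distributions

Bubeck et al. (2013) brought the truncated mean and the median of means to bandits. For the truncated mean, they bound the bias and the variance separately and apply Bernstein's inequality. We instead bound an exponential pointwise by a function with known expectation. This device is due to Catoni (2012), and was extended to moments below two by Chen et al. (2020). Our treatment of the median of means is the usual one, with the moment inequality of von Bahr & Esseen (1965), which we reprove.

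The lower bound of Bubeck et al. (2013) uses rewards that are either zero or very large, and reduces to KL-based bounds for Bernoulli arms. We use rewards of the same kind, but make all arms outside one ball return exactly zero. That a rare reward can hide behind an all-zero sample is a familiar argument in mean estimation (Devroye et al., 2016). Hidden rare rewards also underlie lower bounds on adaptation to unknown moments (Genalti & Metelli, 2026).

## 3. Lipschitz Bandits with Heavy-tailed Rewards

This section fixes notation, recalls the two algorithms of Lu et al. (2019), and states the results.

### 3.1. Preliminaries

Throughout, $\mathcal X$ is compact with diameter at most $1$, so $0\le\Delta\le1$. We write $\mathcal B(x,r)$ for a closed ball, and call $r$ *dyadic* if $r\in\{1,\frac12,\frac14,\dots\}$.

The covering number $N_c(r)$ is the least number of balls of radius at most $r$ that cover $\mathcal X$. The zooming number $N_z(r)$ is the least number of balls of radius at most $r/18$ that cover
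$$\mathcal X_r=\{x: r/2<\Delta(x)\le r\}.$$
The zooming dimension $d_z$ and zooming constant $Z$ satisfy $N_z(r)\le Zr^{-d_z}$. All the bounds are expressed through
$$\Phi(C,N)=\inf_{r_0\in(0,1)}\Big(r_0T+C\sum_{\text{dyadic }r\ge r_0}\frac{N(r)}{r^{1/\epsilon}}\Big).$$
Fix $\delta\in(0,1/2)$ and put
$$p=1+\epsilon,\qquad \alpha=\frac{\epsilon}{1+\epsilon}\le\frac12,\qquad L=\log\frac{T^2}{\delta},\qquad L'=L+\frac18 .$$

### 3.2. Adaptive Discretization

Both algorithms keep a set of *active* arms, initially empty. An active arm $x$ has a play count $n(x)$, an estimate $\widehat\mu(x)$ computed from its rewards, and a ball $\mathcal B(x,\rho(n(x)))$, where $\rho$ is a decreasing function. There are two basic kinds of round.

- **Activation round.** If the balls do not cover $\mathcal X$, activate any uncovered arm and play it.
- **Index round.** Otherwise, play an active arm that maximizes $\widehat\mu(x)+2\rho(n(x))$.

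The arbitrary choices may depend on the past in any measurable way.

#### 3.2.1. Truncated Mean

For an arm with rewards $y_1,\dots,y_n$, ADTM uses the estimate and radius
$$\widehat\mu_n=\frac1n\sum_{s=1}^n y_s\mathbb 1_{|y_s|\le b_s},\qquad \rho(n)=4\bar\nu^{1/p}\Big(\frac Ln\Big)^{\alpha},$$
where $b_s=(\nu s/L)^{1/p}$ and $\bar\nu=\max\{\nu,(12\sqrt2)^{-p}\}$.

**Theorem 1** (Lu et al., 2019, Theorem 2). *Under (1), ADTM achieves*
$$R(T)\le\Phi(C,N_z),\qquad C=17(34\bar\nu)^{1/\epsilon}L,$$
*with probability at least $1-2\delta$.*

For $T\ge2$, take $r_0=T^{-\epsilon/(d_z\epsilon+\epsilon+1)}$. The sum in $\Phi$ is dominated by a geometric series with total at most $2Zr_0^{-d_z-1/\epsilon}$, which gives the rate.

**Corollary 1.** *On the same event, for $T\ge2$,*
$$R(T)\le(1+2CZ)\,T^{\frac{d_z\epsilon+1}{d_z\epsilon+\epsilon+1}}.$$

#### 3.2.2. Median of Means

ADMM replaces (1) by the central moment condition
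$$\mathbb E\big[|y-\mu(x)|^{p}\mid x\big]\le\sigma\qquad\text{for all }x\in\mathcal X. \tag{2}$$
After each activation, it replays the new arm until that arm has at least $16L'$ rewards. Given $n\ge16L'$ rewards, it forms $M=\lfloor 8L'\rfloor$ consecutive blocks of length $B=\lfloor n/M\rfloor$, and takes $\widehat\mu_n$ to be the median of the block averages. Its radius is
$$\rho(n)=(12\bar\sigma)^{1/p}\Big(\frac{16L'}{n}\Big)^\alpha,\qquad \bar\sigma=\max\{\sigma,(36\sqrt2)^{-1}\}.$$

**Theorem 2** (Lu et al., 2019, Theorem 3). *Under (2), ADMM achieves*
$$R(T)\le\Phi(C,N_z),\qquad C=68(102\bar\sigma)^{1/\epsilon}L',$$
*with probability at least $1-2\delta$. Hence Corollary 1 holds for ADMM with this $C$.*

#### 3.2.3. Comparison with the Zooming Analysis

The usual analysis must keep active arms apart for the entire run. It therefore needs a lower bound on every radius at every time. This is obtained by going back to each arm's last play, comparing its radii before and after that play, and treating new arms separately. Packing and play counts are then two further steps.

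We need to keep a second arm out of a set only until that set has been visited $m+1$ times. During this period the radius of the first arm is at least $\rho(m)$ by definition, whatever the rewards are. The invariant and the steps built on it are then unnecessary.

| Task | Earlier proofs | This paper |
|---|---|---|
| Concentration | Bias, variance and Bernstein's inequality (Bubeck et al.) | One pointwise inequality |
| Gaps of all active arms at all times | Lemma 2 of Lu et al. | Not needed |
| Number of active arms at each scale | Lemma 3 of Lu et al. | Not needed |
| Regret at each scale | Lemma 4 of Lu et al., using the previous two | Lemma 2 below, proved directly |

### 3.3. Lower Bound

**Theorem 3.** *Let $\mathcal X$ have diameter $1$, let $T>2$, and put $\kappa=2^{1/\epsilon}\epsilon/\log2$. For every $0<R\le\Phi(\log T,N_c)$, there is a finite family of instances on $\mathcal X$, satisfying (1) with $\nu=1$ and (2) with $\sigma=2$, such that:*

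(i) *every instance in the family has $\Phi(\log T,N_z)\le 3R/(8\kappa\log T)$;*

(ii) *every algorithm, possibly randomized, has $\mathbb E[R(T)]\ge R/(18\kappa\log T)$ on some instance in the family.*

**Remark.** This is Theorem 4 of Lu et al. (2019), with $18$ in place of $2560$. Their proof is in supplementary material that we have not consulted, so our points of comparison for this theorem are the KL-based arguments cited in Section 2.

## 4. Analysis

We prove the three theorems in order. Section 4.1 is the entire proof of the main theorem.

### 4.1. Proof of Theorem 1

Call a run *clean* if every estimate computed during it satisfies
$$|\widehat\mu(x)-\mu(x)|\le\tfrac34\rho(n(x)).$$

**Lemma 1.** *A run of ADTM is clean with probability at least $1-2\delta$.*

*Proof.* For $b>0$, $|\lambda|\le1/b$ and every real $y$,
$$\exp\big(\lambda y\mathbb 1_{|y|\le b}\big)\le1+\lambda y+|\lambda y|\,(|y|/b)^{\epsilon}. \tag{3}$$
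If $|y|>b$, the left side is $1$ and the last term is at least $|\lambda y|$. If $|y|\le b$, then $|\lambda y|\le(|y|/b)^\epsilon\le1$, and (3) follows from $e^z\le1+z+z^2$ for $|z|\le1$.

Let $y_1,\dots,y_n$ be independent rewards of a fixed arm $x$. Apply (3) to $y_s$ with $b=b_s$ and $\lambda=\pm1/b_n$. By (1), the last term has expectation at most
$$\frac{\nu}{b_nb_s^\epsilon}=\frac Ln\Big(\frac ns\Big)^{\alpha}\le\frac{L}{\sqrt{ns}},$$
and these bounds sum over $s\le n$ to at most $2L$. Independence and $1+z\le e^z$ give
$$\mathbb E\exp\big(\pm n(\widehat\mu_n-\mu(x))/b_n\big)\le e^{2L}.$$
Since $3Lb_n/n=3\nu^{1/p}(L/n)^\alpha\le\frac34\rho(n)$, Markov's inequality yields
$$\Pr\big(|\widehat\mu_n-\mu(x)|>\tfrac34\rho(n)\big)\le2e^{-L}=2\delta/T^2. \tag{4}$$

Whenever an arm is activated, draw a fresh list of $T$ independent rewards for it, and reveal one at each play. This does not change the law of the run. Conditionally on the history up to the choice of the $k$-th activated arm, (4) applies to each prefix of its list. A union bound over $k\le T$ and $n\le T$ finishes the proof. □

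The next lemma is deterministic.

**Lemma 2.** *Let $m\ge1$ be an integer. Suppose that $S\subseteq\mathcal X$ has diameter at most $\rho(m)$ and that $\Delta>\frac{11}4\rho(m)$ on $S$. Then a clean run plays in $S$ at most $m$ times.*

*Proof.* Suppose that round $t$ is the $(m+1)$-th visit to $S$, and let $x$ be the first arm of $S$ to be activated. At the start of every round after that activation, up to and including round $t$, we have $n(x)\le m$. In these rounds the ball of $x$ contains $S$, so no other arm of $S$ is activated. Thus all $m+1$ visits are plays of $x$, and round $t$ is an index round that starts with $n(x)=m$.

In that round, $x_*$ lies in the ball of some active arm $v$. The Lipschitz property, cleanness, the choice of $x$, and cleanness again give
$$\mu(x_*)\le\mu(v)+\rho(n(v))\le\widehat\mu(v)+2\rho(n(v))\le\widehat\mu(x)+2\rho(m)\le\mu(x)+\tfrac{11}4\rho(m).$$
This contradicts $x\in S$. □

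It remains to choose $m$. Fix a clean run and a dyadic $r$, and put $Q=Cr^{-1-1/\epsilon}$. We claim that
$$\#\{t\le T:x_t\in\mathcal X_r\}\le Q\,N_z(r). \tag{5}$$
This is trivial if $Q\ge T$, so assume $Q<T$. Since $\bar\nu\ge17^{-p}$, we have
$$Q\ge 2^{1/\epsilon}L\ge2\log(2T^2)\ge\min\{T,6\}.$$
Hence $m=\lfloor Q\rfloor\ge6$, and so $1\le2Q/m\le7/3$. Substituting the value of $C$ gives $\rho(2Q)=2r/17$. As $\alpha\le\frac12$ and $\sqrt{7/3}<17/11$, it follows that
$$\frac r9<\rho(m)=\Big(\frac{2Q}m\Big)^\alpha\frac{2r}{17}<\frac{2r}{11}. \tag{6}$$
By definition, $\mathcal X_r$ is a union of $N_z(r)$ sets of diameter at most $r/9$, on which $\Delta>r/2$. By (6), Lemma 2 applies to each of them. This proves (5).

Now let $r_0\in(0,1)$. The rounds with $\Delta(x_t)\le r_0$ cost at most $r_0T$ in total. Every other round plays in $\mathcal X_r$ for some dyadic $r\ge r_0$, and costs at most $r$. By (5),
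$$R(T)\le r_0T+C\sum_{\text{dyadic }r\ge r_0}\frac{N_z(r)}{r^{1/\epsilon}}.$$
In a clean run this holds for all $r_0$ at once, so Lemma 1 gives the theorem. □

### 4.2. Proof of Theorem 2

We first verify (4) for the median of means when $n\ge16L'$. The function $g(a)=\operatorname{sgn}(a)|a|^\epsilon$ satisfies $|g(a+z)-g(a)|\le2|z|^\epsilon$. Integrating gives
$$|a+z|^p\le|a|^p+p\,g(a)z+2|z|^p.$$
Add independent centered rewards one at a time. The middle term has mean zero, so a sum of $B$ of them has $p$-th absolute moment at most $2\sigma B$.

Since $n/M\ge2$, we have $B\ge2n/(3M)\ge n/(12L')$. By Markov's inequality, a block average misses $\mu(x)$ by more than $\frac34\rho(n)$ with probability at most
$$\frac{2\sigma(12L'/n)^\epsilon}{(3/4)^p\,12\bar\sigma\,(16L'/n)^\epsilon}\le\frac29<\frac14 .$$
Let $W$ count the blocks that miss. The median can miss only if $W\ge M/2$. The blocks are independent and $M\ge8L$, so
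$$\Pr(W\ge M/2)\le3^{-M/2}\,\mathbb E\,3^W\le(3/4)^{M/2}\le e^{-M/8}\le e^{-L}.$$
This proves (4), and the union bound of Lemma 1 applies unchanged.

Lemma 2 holds for ADMM whenever $m\ge16L'$, with the same proof. Indeed, the $(m+1)$-th play of an arm is then not a forced replay, and in an index round every active arm has a current estimate.

Finally, the new value of $C$ again gives $\rho(2Q)=2r/17$. Since $102\bar\sigma\ge1$, we have $Q\ge68L'$, and so $m=\lfloor Q\rfloor\ge16L'>6$. Therefore (6), (5) and the regret bound follow as before. □

### 4.3. Proof of Theorem 3

**Lemma 3.** *Let $0<h\le1$ and $q=h^{1+1/\epsilon}$. Suppose that $u_1,\dots,u_K\in\mathcal X$ have pairwise distances greater than $2h$. Then there are $K$ instances, with $\nu=1$, $\sigma=2$ and all gaps at most $h$, such that every algorithm has*
$$\mathbb E[R(T)]\ge hT\Big(1-\frac{1+qT}{K}\Big)$$
*on at least one of them.*

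*Proof.* In instance $j$, let
$$\mu_j(x)=\max\{h-\mathcal D(x,u_j),0\}.$$
Arm $x$ pays $h^{-1/\epsilon}$ with probability $h^{1/\epsilon}\mu_j(x)\le q$, and pays $0$ otherwise. The mean reward is $\mu_j$, which is Lipschitz and takes values in $[0,h]$. The raw $p$-th moment is $\mu_j(x)/h\le1$. The central one is at most $2$, because $|y-\mu_j(x)|^p\le y^p+\mu_j(x)^p$.

Run the algorithm with every reward set to zero, and let $T_j$ count its plays in $\mathcal B(u_j,h)$. These counts depend only on the algorithm's random seed. The balls are disjoint, so $\mathbb E[T_j]\le T/K$ for some $j$.

Now run the algorithm on that instance $j$ with the same seed. The two runs agree until the first nonzero reward, which can come only from a play in $\mathcal B(u_j,h)$. Given the seed, such a reward therefore appears with probability at most $qT_j$. If none appears, the ball is played $T_j$ times, and otherwise it is played at most $T$ times. The expected number of plays in the ball is thus at most
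$$\mathbb E[T_j+T\cdot qT_j]\le T(1+qT)/K.$$
Every play outside the ball costs $h$. □

We now choose the scale. Put $G=3R/(8\kappa\log T)$. We have $\log T>1$, and $\kappa=e^a/a\ge e$ with $a=(\log2)/\epsilon$. Hence $R\ge7G\log T$. Taking $r_0>1/2$ in $\Phi$ and using $N_c(1)=1$ shows that $R\le T+\log T\le2T$, so $G<T/2$. There is therefore a dyadic $h\le1/4$ with
$$hT\le G<2hT.$$

Start from two points at distance $1$, and extend them to a maximal set $u_1,\dots,u_K$ with pairwise distances greater than $2h$. This set is finite by compactness, and $K\ge2$. By maximality, $N_c(r)\le K$ for all $r\ge2h$. Taking $r_0=2h$ in $\Phi$ and summing a geometric series gives
$$7hT\log T\le R\le2hT+2K(2h)^{-1/\epsilon}\log T\le\big(2hT+Kh^{-1/\epsilon}\big)\log T .$$
Thus $K\ge5qT$. We take the instances of Lemma 3.

(i) All gaps are at most $h$, so $N_z(r)=0$ for every dyadic $r>h$. Letting $r_0$ decrease to $h$ gives $\Phi(\log T,N_z)\le hT\le G$.

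(ii) By Lemma 3, every algorithm has an instance on which
$$\mathbb E[R(T)]\ge hT\Big(1-\frac12-\frac15\Big)>\frac{3G}{20}>\frac{R}{18\kappa\log T}.\qquad\square$$

## 5. Conclusion and Future Work

We have reproved the regret bounds of Lu et al. (2019) for ADTM and ADMM with their original constants, and their lower bound with a better one. The upper bounds rest on the fact that the first visits to a small set all go to one arm. The lower bound rests on the fact that a learner's behavior does not depend on the instance until it sees a nonzero reward.

Lemma 2 uses no moment assumption, only a decreasing radius and valid confidence intervals. It would be interesting to know whether the same argument shortens the analysis of zooming with contexts or delayed feedback.
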